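\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{protocol}{Protocol}

\begin{document}

\title{A Short Proof of the Oblivious Transfer Capacity of the Wiretapped Binary Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two honest-but-curious parties, Alice and Bob, want to perform 1-of-2 string oblivious transfer. They share a public channel, and Alice can also send bits that reach Bob and a passive eavesdropper through independent binary erasure channels. Mishra, Dey, Prabhakaran and Diggavi found the capacity of this setup, both when the eavesdropper may collude with a party (2-privacy) and when she may not (1-privacy). We give one short, self-contained proof of both results. A single protocol, which never aborts, achieves every rate below either capacity. It keeps the strings secret because enough random binary vectors span the whole space. The converse follows from two inequalities, each proved from scratch in a paragraph or two.
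\end{abstract}

\section{Introduction}

Secure two-party computation can be built from oblivious transfer (OT) \cite{Kilian}, and OT can be built from a noisy channel \cite{CK}. In 1-of-2 string OT, Alice holds two strings and Bob asks for one. He must learn nothing about the other, and she must not learn which one he asked for. The best achievable ratio of string length to channel uses is the OT capacity \cite{NW}. Ahlswede and Csisz\'ar \cite{ACot} found it for the binary erasure channel (BEC) with honest-but-curious parties.

Mishra, Dey, Prabhakaran and Diggavi \cite{MDPD14} added an eavesdropper, Eve, who listens through a second, independent BEC. They found the capacity with and without collusion. Their protocols use four index sets, a secret key agreement theorem, and a random code analyzed by Sanov's theorem. Their converse invokes upper bounds on secret key capacity \cite{ACkey} and on OT capacity \cite{ACot}. One regime needs a further argument, based on a conditional independence lemma and a continuity lemma from \cite{ACot}.

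The simplest earlier proof known to us is in the journal version \cite{MDPD17}. There, achievability uses two index sets and the privacy amplification theorem for universal hashing. Each privacy regime has its own protocol, and the sets have prescribed sizes, so that Bob may have to abort. The converse again builds on \cite{ACot}. Pei, Kang and Liu \cite{PKL} extended this approach, for 1-privacy, to a class of correlated erasures.

We reprove the two capacity theorems of \cite{MDPD14}, in the same model, with three simplifications.
\begin{itemize}
\item Bob forms his sets by thresholding one uniform random number per position. The same rule serves all erasure probabilities and both regimes. There is no abort, decoding never fails, and a reflection shows that his choice is perfectly hidden.
\item One spanning argument gives all the secrecy conditions on the strings. No theorem on key agreement or privacy amplification is needed.
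\item The converse makes a single pass through the protocol. This yields the secret key bound and, on setting Eve's erasure probability to zero, the conditional independence lemma too. A pointwise inequality replaces the continuity lemma, and no separate bound on OT capacity is needed.
\end{itemize}
Beyond basic properties of entropy, we use only the inequalities of Fano and Hoeffding.

Several ingredients are borrowed. Encrypting with hashes of a good and a bad index set, the latter possibly containing unerased positions, comes from \cite{ACot,MDPD17}. Positions are labeled independently in the two-party protocols of \cite{SWY,SC}, which then trim the sets to a fixed size or abort. The rank criterion for secrecy goes back to Ozarow and Wyner \cite{OW}. Lemma~\ref{lem:key} is the standard converse argument for key agreement \cite{Maurer,ACkey}. The idea that the channel input and the transcript nearly determine both strings is from \cite{ACot,MDPD14}, and we turn it into rate bounds as in \cite{ACot,PKL}.

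Section~\ref{sec:problem} states the model and the theorems. Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse. The two inequalities used in the converse are proved in the appendices.

\section{Problem Definition and Statement of Results}
\label{sec:problem}

We use the model of \cite{MDPD14}. Alice holds strings $K_0,K_1\in\mathbb{F}_2^m$ and private randomness $M$. Bob holds a bit $C$ and private randomness $N$. These five variables are independent, and $K_0,K_1,C$ are uniform. We write $K=(K_0,K_1)$, $A=(K,M)$, and $\overline{c}=1-c$ for a bit $c$.

When Alice sends a bit $X_j$ on the broadcast channel, Bob receives $Y_j$ through a BEC($\epsilon_1$) and Eve receives $Z_j$ through a BEC($\epsilon_2$), where $\epsilon_1,\epsilon_2\in[0,1]$. All erasure events are independent of each other and of $(A,C,N)$. Alice and Bob also have a free, noiseless public channel, which Eve hears. They follow the protocol, and Eve sends nothing.

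\begin{definition}
An \emph{$(m,n,k)$ protocol} has $k$ steps. Of these, $n$ prescribed steps are uses of the broadcast channel, and in each of the others a designated party sends a public message. Whatever Alice sends is a function of $A$ and the earlier public messages. Whatever Bob sends is a function of $(C,N)$, the earlier public messages and his channel outputs so far.
\end{definition}

Let $F$ be the public transcript. The final \emph{views} of Alice, Bob and Eve are
\[
U=(A,F),\quad V=(C,N,F,Y^n),\quad W=(F,Z^n).
\]
Bob outputs a function $\hat K_C$ of $V$. To treat the two regimes together, put
\[
\begin{array}{c|ccc}
 & U^* & V^* & \theta\\ \hline
\text{2-privacy} & (U,W) & (V,W) & \epsilon_2\\
\text{1-privacy} & U & V & 1
\end{array}
\]
Thus $\theta\epsilon_1$ is the probability that a given bit is erased in all the channel outputs contained in $V^*$.

\begin{definition}
In either regime, a rate $R\geq0$ is \emph{achievable} if some sequence of $(m,n,k)$ protocols with $n\to\infty$ has $m/n\to R$ and
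\begin{align}
P[\hat K_C\neq K_C]&\to0,\label{eq:correct}\\
I(K_{\overline C};V^*)&\to0,\label{eq:bob}\\
I(C;U^*)&\to0,\label{eq:alice}\\
I(K_0,K_1,C;W)&\to0.\label{eq:eve}
\end{align}
The suprema of the achievable rates are the \emph{2-private capacity} $C_{2P}$ and the \emph{1-private capacity} $C_{1P}$.
\end{definition}

The following are the main results of \cite{MDPD14} for this model.

\begin{theorem}
\label{thm:2p}
$C_{2P}=\epsilon_2\min\{\epsilon_1,1-\epsilon_1\}$.
\end{theorem}

\begin{theorem}
\label{thm:1p}
\[
C_{1P}=\begin{cases}
\epsilon_1, & \epsilon_1<\epsilon_2/2,\\
\epsilon_2/2, & \epsilon_2/2\leq\epsilon_1<1/2,\\
\epsilon_2(1-\epsilon_1), & \epsilon_1\geq1/2.
\end{cases}
\]
\end{theorem}

Each theorem says that the capacity in its regime equals
\[
R^*:=\min\{\theta\epsilon_1,\ \epsilon_2\lambda\},
\quad\text{where }\lambda:=\min\{\tfrac12,\ 1-\epsilon_1\}.
\]
Both therefore follow from Lemmas~\ref{lem:ach} and~\ref{lem:conv} below.

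\section{Proof of Achievability}
\label{sec:ach}

As in \cite{ACot,MDPD17}, Bob names a good set of positions, all of which he received, and a bad set, many of which he missed. Alice cannot tell which is which, and she masks one string with a hash of each. We leave the sizes of the sets random.

\subsection{Protocol for achieving any rate $r<R^*$}

Rate zero is achieved with empty strings, so let $0<r<R^*$ and $m=\lfloor nr\rfloor$. Let $E$ and $E'$ be the sets of positions erased for Bob and for Eve. Strings are added in $\mathbb{F}_2^m$.

\begin{protocol}
\label{prot}
(For both privacy regimes.)
\begin{enumerate}
\item \textbf{Alice} broadcasts independent uniform bits $X_1,\dots,X_n$.
\item \textbf{Bob} privately and independently draws a mark $\xi_j$ for each position, uniform on $[0,\epsilon_1)$ if $j\in E$ and uniform on $[\epsilon_1,1)$ otherwise. He forms
\[
B=\{j:\xi_j<\lambda\},\qquad G=\{j:\xi_j>1-\lambda\},
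\]
sets $L_C=G$ and $L_{\overline C}=B$, and announces $(L_0,L_1)$.
\item \textbf{Alice} draws independent uniform vectors $Q_1,\dots,Q_n\in\mathbb{F}_2^m$. She announces them, together with
\[
\tilde K_c=K_c+\sum_{j\in L_c}X_jQ_j,\qquad c=0,1.
\]
\item \textbf{Bob} outputs $\tilde K_C+\sum_{j\in G}Y_jQ_j$.
\end{enumerate}
\end{protocol}

The sets $B$ and $G$ are disjoint since $\lambda\leq1/2$, and $G$ avoids $E$ since $1-\lambda\geq\epsilon_1$. A position lies in $E$ with probability $\epsilon_1$, so the marks are i.i.d.\ uniform on $[0,1)$. The variables
\[
K_0,\ K_1,\ C,\ X^n,\ Q^n,\ \xi^n,\ E'
\]
are mutually independent. Formally, $M=(X^n,Q^n)$, and $N$ consists of $n$ uniform numbers in $[0,1)$ that Bob rescales to get his marks. Hence $\xi^n$ determines both $E$ and $N$.

\subsection{Analysis of the protocol}

The next lemma says that a string is hidden from anyone who misses enough bits of its index set. Put $\delta=(R^*-r)/2$ and
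\[
\eta_n=m\bigl(e^{-2n\delta^2}+2^{-n\delta}\bigr),
\]
which tends to zero exponentially.

\begin{lemma}
\label{lem:span}
Let the bit $J$ be a function of $C$. Let $D\subseteq L_J$ be determined by $(C,\xi^n,E')$, with $|D|\sim\mathrm{Binomial}(n,d)$ for some $d\geq R^*$. Then $I(K_J;\Gamma,F)\leq\eta_n$, where
\[
\Gamma=\bigl(C,\ \xi^n,\ E',\ Q^n,\ K_{\overline J},\ (X_j)_{j\notin D}\bigr).
\]
\end{lemma}

\begin{IEEEproof}
If the vectors $(Q_j)_{j\in D}$ do not span $\mathbb{F}_2^m$, some nonzero linear functional vanishes on all of them. Given $D$, this has probability at most $2^{m-|D|}$, by the union bound. Hoeffding's inequality \cite{Hoeffding} gives $P[|D|\leq n(d-\delta)]\leq e^{-2n\delta^2}$, and $n(d-\delta)\geq m+n\delta$. So the vectors span except with probability at most $e^{-2n\delta^2}+2^{-n\delta}$.

Now fix a value of $\Gamma$. Since $D$ avoids $L_{\overline J}$, this fixes all of $F$ except $\tilde K_J$. It leaves $K_J$ and $(X_j)_{j\in D}$ independent and uniform; in particular $I(K_J;\Gamma)=0$. If the vectors span, then $\sum_{j\in D}X_jQ_j$ is uniform, so $\tilde K_J$ is independent of $K_J$. Otherwise $\tilde K_J$ reveals at most $m$ bits. Averaging over $\Gamma$ gives the claim.
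\end{IEEEproof}

\begin{lemma}
\label{lem:ach}
In either regime, Protocol~\ref{prot} achieves every rate $r$ with $0<r<R^*$.
\end{lemma}

\begin{IEEEproof}
We check the four conditions in order.
\begin{enumerate}
\item Since $G$ avoids $E$, Bob always outputs $K_C$. This gives \eqref{eq:correct}.

\item Take $J=\overline C$, with $D=B\cap E\cap E'$ for 2-privacy and $D=B\cap E$ for 1-privacy. Then $d=\theta\min\{\lambda,\epsilon_1\}\geq R^*$, because $\theta\geq\epsilon_2$. The positions in $D$ are erased in $V^*$, so $V^*$ is a function of $(\Gamma,F)$. Lemma~\ref{lem:span} gives \eqref{eq:bob}.

\item The reflection $\xi_j\mapsto1-\xi_j$ preserves the law of the marks and exchanges $B$ with $G$. Hence $(L_0,L_1)$ is independent of $C$. The pair $(U,W)$ is a function of $(L_0,L_1)$ and $(K,X^n,Q^n,E')$, and the latter tuple is independent of $(C,L_0,L_1)$. So $I(C;U,W)=0$, which gives \eqref{eq:alice}.

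\item For $c=0,1$, take $J=c$ and $D=L_c\cap E'$. Then $d=\epsilon_2\lambda\geq R^*$, and $(W,C,K_{\overline c})$ is a function of $(\Gamma,F)$. By the chain rule, item 3 and Lemma~\ref{lem:span},
\[
I(K,C;W)\leq I(C;W)+\sum_{c}I(K_c;W,C,K_{\overline c})\leq2\eta_n.
\]
\end{enumerate}
This gives \eqref{eq:eve} and completes the proof.
\end{IEEEproof}

\section{Proof of Converse}
\label{sec:conv}

We use two inequalities that hold for every $(m,n,k)$ protocol in the model of Section~\ref{sec:problem}. Their proofs are in the appendices. The first says that Bob's advantage over Eve is at most the expected number of bits that he receives and she misses.

\begin{lemma}
\label{lem:key}
$I(A;V\mid W)\leq n\epsilon_2(1-\epsilon_1)$.
\end{lemma}

The second says that if Bob can decode and Alice does not know his choice, then what she sends nearly determines both strings.

\begin{lemma}
\label{lem:both}
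$H(K\mid X^n,F)\leq4H(K_C\mid V)+12m\,I(C;U)$.
\end{lemma}

As in \cite{MDPD14}, the converse needs only weak secrecy of the strings.

\begin{lemma}
\label{lem:conv}
In either regime, every achievable rate $R$ satisfies $R\leq R^*$. This remains true if the left sides of \eqref{eq:bob} and \eqref{eq:eve} are only required to be $o(n)$.
\end{lemma}

\begin{IEEEproof}
By Fano's inequality and \eqref{eq:correct},
\[
H(K_C\mid V)\leq1+mP[\hat K_C\neq K_C]=o(n).
\]
Since $V$ contains $C$, it follows that $H(K\mid V)\leq m+o(n)$. Lemma~\ref{lem:both} and \eqref{eq:alice} also give $H(K\mid X^n,F)=o(n)$. So any view $O$ that contains $F$ satisfies
\begin{equation}
\label{eq:count}
H(K\mid O)\leq H(X^n\mid O)+o(n).
\end{equation}
Counting erased bits gives $H(X^n\mid V^*)\leq n\theta\epsilon_1$ and $H(X^n\mid W)\leq n\epsilon_2$. Hence \eqref{eq:bob}, \eqref{eq:eve} and \eqref{eq:count} yield
\begin{align*}
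m-o(n)&=H(K_{\overline C}\mid V^*)\leq H(K\mid V^*)\leq n\theta\epsilon_1+o(n),\\
2m-o(n)&=H(K\mid W)\leq n\epsilon_2+o(n).
\end{align*}
Finally, \eqref{eq:eve} and Lemma~\ref{lem:key} yield
\begin{align*}
2m-o(n)=H(K\mid W)&\leq I(A;V\mid W)+H(K\mid V)\\
&\leq n\epsilon_2(1-\epsilon_1)+m+o(n).
\end{align*}
Dividing these three bounds by $n$ and taking limits, we get $R\leq\min\{\theta\epsilon_1,\ \epsilon_2/2,\ \epsilon_2(1-\epsilon_1)\}=R^*$.
\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:key}}

In this proof $V$ and $W$ denote the current views as the protocol runs. We follow $\Phi=I(A;V\mid W)$, which starts at zero. Split each channel use in two: first Eve receives $Z_j$, then Bob receives $Y_j$. There are three kinds of step.
\begin{itemize}
\item A message $S$ from Alice, or a symbol $S=Z_j$, is a function of $(A,W)$ and fresh noise. So the new value of $\Phi$ is $I(A;V\mid W,S)\leq I(A,S;V\mid W)=\Phi$.
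\item A message $S$ from Bob is a function of $V$. So the new value is $I(A;V\mid W,S)\leq I(A;V,S\mid W)=\Phi$.
\item Whether $Y_j$ is erased is independent of $(A,V,W,X_j)$, and $W$ already contains $Z_j$. So delivering $Y_j$ raises $\Phi$ by
\begin{align*}
I(A;Y_j\mid V,W)&=(1-\epsilon_1)\,I(A;X_j\mid V,W)\\
&\leq(1-\epsilon_1)H(X_j\mid Z_j)\leq(1-\epsilon_1)\epsilon_2.
\end{align*}
\end{itemize}
The last kind of step occurs $n$ times. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:both}}

Let $T=(X^n,F)$. The joint law of $(A,V,T)$ does not depend on $\epsilon_2$, and for $\epsilon_2=0$ Eve's view is $T$. Lemma~\ref{lem:key} with $\epsilon_2=0$ therefore gives $I(A;V\mid T)=0$. So, given $T$, the strings are independent of $V$, which contains $C$. Writing $h_c(t)=H(K_c\mid T=t)$ and $p_c(t)=P[C=c\mid T=t]$, we get
\begin{equation}
\label{eq:average}
H(K_C\mid V)\geq H(K_C\mid V,T)=\mathbb{E}\sum_{c}p_c(T)h_c(T).
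\end{equation}

For every $c$ and $t$,
\[
h_c(t)\leq4p_c(t)h_c(t)+6m\bigl(1-H(C\mid T=t)\bigr).
\]
Indeed, both terms on the right are nonnegative, and the first suffices if $p_c(t)\geq1/4$. Otherwise $H(C\mid T=t)$ is less than the binary entropy of $1/4$, which is less than $5/6$, so the second term is at least $m\geq h_c(t)$. Summing over $c$, averaging over $t$ and using \eqref{eq:average} gives
\[
H(K_0\mid T)+H(K_1\mid T)\leq4H(K_C\mid V)+12m\,I(C;T).
\]
The left side is at least $H(K\mid T)$, and $I(C;T)\leq I(C;U)$ because $T$ is a function of $U$. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{Kilian}
J.~Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. 20th ACM STOC}, 1988, pp.~20--31.

\bibitem{CK}
C.~Cr\'epeau and J.~Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. 29th IEEE FOCS}, 1988, pp.~42--52.

\bibitem{NW}
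A.~C.~A. Nascimento and A.~Winter, ``On the oblivious-transfer capacity of noisy resources,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, pp.~2572--2581, 2008.

\bibitem{ACot}
R.~Ahlswede and I.~Csisz\'ar, ``On oblivious transfer capacity,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777. Springer, 2013, pp.~145--166. Earlier version in \emph{Proc. IEEE ISIT}, 2007.

\bibitem{MDPD14}
M.~Mishra, B.~K. Dey, V.~M. Prabhakaran, and S.~Diggavi, ``The oblivious transfer capacity of the wiretapped binary erasure channel,'' in \emph{Proc. IEEE ISIT}, 2014. arXiv:1404.6614.

\bibitem{ACkey}
R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, pp.~1121--1132, 1993.

\bibitem{MDPD17}
M.~Mishra, B.~K. Dey, V.~M. Prabhakaran, and S.~Diggavi, ``Wiretapped oblivious transfer,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, 2017. arXiv:1604.05668.

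\bibitem{PKL}
T.~Pei, W.~Kang, and N.~Liu, ``Capacity results for the wiretapped oblivious transfer,'' arXiv:2207.06363, 2022.

\bibitem{SWY}
S.~Suda, S.~Watanabe, and H.~Yamaguchi, ``An improved lower bound on oblivious transfer capacity via interactive erasure emulation,'' arXiv:2401.14965, 2024.

\bibitem{SC}
A.~Shekofteh and R.~A. Chou, ``$K$-out-of-$N$ oblivious transfer over erasure channels: Capacity and reductions,'' arXiv:2611.21359, 2026.

\bibitem{OW}
L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, no.~10, pp.~2135--2157, 1984.

\bibitem{Maurer}
U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~733--742, 1993.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

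\end{thebibliography}

\end{document}
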